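# Choosing Among Weak Instruments: The Exact Regret–Precision Frontier in Endogenous Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with an endogenous covariate, the learner chooses its own instruments: each round it picks one of $K$ arms, and each arm carries a $k$-dimensional instrument. We ask what this choice is worth when the instruments are many and weak. In the Gaussian model with one endogenous covariate, we determine the exact asymptotic frontier between regret and the precision of the causal estimate, over all policies and estimators. We propose an algorithm, $\epsilon$-*ProbeIV*, that approaches every point of the frontier and yields valid confidence intervals. It exceeds the many-instrument efficiency bound for fixed designs, by a factor that tends to $1+\frac12+\dots+\frac1K$ as the instruments become weaker. To do so it samples partly along the sample correlation between instruments and structural errors, a direction that is pure noise. Finally, when $K$ grows, the concentration parameter needed for consistency falls from the classical $\sqrt k$ to $\sqrt{k/\log K}$, and this order is sharp.

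## 1 Introduction

Online platforms often want two things from one experiment: high revenue while it runs, and a causal coefficient when it ends. A recommender system, for example, may want the effect of a discount on demand. Sellers set discounts with knowledge of demand shocks, so the platform needs instruments, such as cost shifters. It may have hundreds of them, each of which moves the discount very little.

Zhang, Chen and Singh (2022) formulated this problem as a linear bandit. The learner sees an instrument vector for each arm, picks an arm, and then observes an endogenous covariate and a reward. Their $\epsilon$-*BanditIV* algorithm combines optimism and uniform exploration with two-stage least squares (TSLS). Their inference theory holds the first stage fixed, so the instruments are strong.

When the concentration parameter $\mu^2$ is comparable to the number of instruments $k$, TSLS is inconsistent even under randomization. For a given design, limited information maximum likelihood (LIML) is then efficient, and no method is consistent unless $\mu^2/\sqrt k\to\infty$. A bandit's design is not given, however. Can the learner overcome these limits by choosing its instruments, and how much regret must it pay?

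A natural guess is that the most informative arm is the one with the largest predicted first stage in absolute value. This guess is wrong. The infeasible optimal IV estimator uses the moment $\Gamma'\sum_t z_te_t$, where $\Gamma$ is the first-stage vector and $e_t$ is the structural error. The cost of having many instruments is the cost of not knowing this particular linear functional of $\Gamma$. A learner can measure it by playing arms aligned with $\sum_t z_te_t$, even though that direction has asymptotically no first-stage signal.

The paper makes three contributions.

- We find the exact frontier between regret and precision, in terms of a convex variational problem on $[0,1]$. The proposed algorithm approaches it without knowing the strength of the instruments.
- We identify the source of the gain. With two arms and very weak instruments, the best policy multiplies the precision of LIML under randomization by $3/2$. Policies that ignore rewards achieve at most $1+1/\pi$, and regret-optimal policies gain nothing.
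- For growing $K$, we find the minimax rate and the consistency threshold $\sqrt{k/\log K}$.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 presents the algorithm and its regret. Section 5 treats inference and optimality, and Section 6 evaluates the constants. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The variables $g_a,h_a$, $a\le K$, are independent standard normals, and
$$m_K=\mathbb E\max_a g_a,\qquad \chi_K=\mathbb E(\max_a g_a)^2,\qquad \nu_K=\mathbb E\max_a g_a^2,\qquad H_K=\sum_{j\le K}\frac1j .$$
Positive constants $c,C$ may change from line to line.

## 2 Literature review

This work connects (i) estimation with many weak instruments, (ii) adaptive experiments with instruments, and (iii) trade-offs between regret and inference.

Bekker (1994) derived the many-instrument variance of LIML, and Chioda and Jansson (2009) established its optimality among invariant procedures. Chao and Swanson (2005) proved consistency when $\mu^2/\sqrt k\to\infty$, and Mikusheva and Sun (2022) showed that this condition is necessary. These results take the design as given. We borrow the Gaussian random-effects first stage of Chamberlain and Imbens (2004) and the leave-one-out device of Angrist, Imbens and Krueger (1999).

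Kallus (2018) and Della Vecchia and Basu (2023) studied regret with instruments. Ailer, Hartford and Kilbertus (2023) selected instruments sequentially in underidentified models. Chandak et al. (2024) optimized the instrument distribution using influence functions. Zhao et al. (2024) obtained nearly optimal sample complexity for best-treatment identification in a just-identified model. These papers show that instrument design matters, but they do not give efficiency bounds with many weak instruments.

Simchi-Levi and Wang (2023) and Ma, Cai and Wei (2026) characterized regret–inference trade-offs up to constants, for functionals of the mean reward. Our target is not determined by the mean reward. Singhvi, Zou and Bhattacharjee (2026) found the exact Bayes regret of high-dimensional Gaussian bandits without endogeneity, using the fact that no policy changes the posterior trace to first order. We use the same fact, and the minimum regret on our frontier is the analogue of their result. Information about the causal coefficient, by contrast, does depend on the policy to first order.

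## 3 Problem Setting

In round $t\le T$ the learner observes $z_{t,1},\dots,z_{t,K}\in\mathbb R^k$, where $K\ge2$, and selects one of them, denoted $z_t$. It then observes, for the played arm only, the scalars
$$x_t=\Gamma'z_t+u_t,\qquad y_t=\beta x_t+e_t. \tag{1}$$
The errors $u_t$ and $e_t$ may be correlated. A *procedure* is a possibly randomized policy together with an estimator $\hat\beta$. As in Zhang et al. (2022), regret is
$$R_T=\mathbb E\sum_{t\le T}\Big(\max_a\beta\Gamma'z_{t,a}-\beta\Gamma'z_t\Big).$$

**Assumption 1.** The $z_{t,a}$ are i.i.d. $N(0,I_k)$. Independently, the reduced-form errors $(u_t,\beta u_t+e_t)$ are i.i.d. $N(0,\Omega)$, with $\Omega$ known and positive definite. The coefficient $\beta$ lies in a compact interval $\mathcal B\subset(0,\infty)$ of positive length.

Positivity only fixes which direction earns reward. Let $\sigma_e^2=\operatorname{Var}(e_t)$ and $\sigma_*^2=\operatorname{Var}(u_t\mid e_t)=\det\Omega/\sigma_e^2$. The concentration parameter is $\mu^2=T\|\Gamma\|^2/\sigma_*^2$.

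**Assumption 2.** The numbers $K$ and $\gamma>0$ are fixed, $k\to\infty$ and $T/k\to\infty$. The parameter set is
$$\Theta_k=\{(\beta,\Gamma):\ \beta\in\mathcal B,\ |\gamma\mu^2/k-1|\le k^{-1/4}\}.$$

Thus $\gamma\approx k/\mu^2$, and a larger $\gamma$ means weaker instruments.

**Definition 1.** The *normalized regret* $\mathcal R$ and the *precision* $\mathcal P$ of a sequence of procedures are given by
$$\mathcal R=\limsup_k\sup_{\Theta_k}\frac{R_T}{T\beta\|\Gamma\|},\qquad 
\frac1{\mathcal P}=\lim_{L\to\infty}\limsup_k\sup_{\Theta_k}\mathbb E\min\Big\{L,\frac{T\|\Gamma\|^2}{\sigma_e^2}(\hat\beta-\beta)^2\Big\}.$$

The regret scale $T\beta\|\Gamma\|$ is of order $\sqrt{kT}$. Uniform randomization has $\mathcal R=m_K$. Under it, the IV estimator that knows $\Gamma$ has precision $1$, and LIML has precision $1/(1+\gamma)$.

It is convenient to whiten the responses. Let $\Omega=\Lambda\Lambda'$ be the Cholesky factorization, with $\Lambda$ lower triangular, and put $w_t=\Lambda^{-1}(x_t,y_t)'$. Then
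$$w_t=f\,\theta'z_t+\xi_t,\qquad \xi_t\sim N(0,I_2),\qquad \theta=\Gamma/\sigma_*,\qquad f=(\cos\alpha,\sin\alpha)'. \tag{2}$$
Here $|\alpha|<\pi/2$ and $\tan\alpha=(\Omega_{11}\beta-\Omega_{12})/\sqrt{\det\Omega}$. It follows that $\mu^2=T\|\theta\|^2$ and $d\beta/d\alpha=\sigma_e/\sigma_*$. With $f_\perp=(-\sin\alpha,\cos\alpha)'$, we have $f_\perp'w_t=e_t/\sigma_e$.

## 4 ProbeIV Algorithm

**Schedules.** Fix a weight $\lambda\ge0$ on reward. For $\phi\in L^2[0,1]$, put
$$\rho(s)=\frac{s}{s+\gamma},\qquad q(s)=\gamma\int_0^s\phi^2,\qquad 
\Psi(\rho,q)=\mathbb E\max_a\{\rho g_a^2+qh_a^2+\lambda\sqrt\rho\,g_a\},$$
and define
$$\mathcal J(\phi)=\int_0^1\Big[\gamma(s+\gamma)\Big(\phi(s)-\frac1{s+\gamma}\Big)^2+\Psi(\rho(s),q(s))\Big]ds. \tag{3}$$
For $s>0$, let $A$ be the maximizing arm in $\Psi(\rho(s),q(s))$, and put
$$\kappa_0(s)=\mathbb Eg_A,\qquad \kappa_1(s)=\mathbb Eg_A^2,\qquad \kappa_2(s)=\mathbb Eh_A^2 .$$

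**Lemma 1.** *The functional $\mathcal J$ has a unique minimizer. It is the unique solution of*
$$\phi(s)=\Big(\gamma+s+\int_s^1\kappa_2\Big)^{-1}, \tag{4}$$
*and it satisfies $(\gamma+K)^{-1}\le\phi\le(\gamma+1)^{-1}$. At the minimizer, $\phi$ and the $\kappa_i$ are bounded and jointly continuous in $(s,\gamma,\lambda)$ for $s>0$. Define*
$$R^*(\gamma,\lambda)=m_K-\int_0^1\sqrt\rho\,\kappa_0,\qquad 
P^*(\gamma,\lambda)=\int_0^1\big[1-\gamma\phi+\rho(\kappa_1-1)\big]. \tag{5}$$
*Then $P^*>0$ and $\min\mathcal J=P^*+\lambda(m_K-R^*)$.*

**Execution.** The algorithm maintains a first-stage estimate $p_t$ and a weighted sum $v_t$ of instruments times residuals. It scores each arm by its projections on these two directions.

**Estimation.** The instrument for round $t$ comes from one leave-one-out gradient step on a ridge criterion, started at a hold-out estimate. The step size is $\phi(t/n)$.

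> **Algorithm 1: $\epsilon$-ProbeIV**
>
> **Input:** $\epsilon\in(0,1)$ and $\lambda\ge0$. Set $n_0=\lfloor\epsilon T/2\rfloor$ and $n=T-2n_0$.
>
> 1. *Pilot.* Play arm 1 for $n_0$ rounds and form
> $$\hat B=\frac1{n_0(n_0-1)}\sum_{r\ne t}(z_r'z_t)w_rw_t'.$$
> Let $\hat f=(\cos\hat\alpha_0,\sin\hat\alpha_0)'$, $|\hat\alpha_0|\le\pi/2$, be its leading eigenvector. Set $\hat\gamma=k/(n\hat f'\hat B\hat f)$, or $\hat\gamma=1$ if the denominator is not positive. Compute $\rho,q,\phi$ for $(\hat\gamma,\lambda)$. Write $X_t=\hat f'w_t$ and $Y_t=\hat f_\perp'w_t$.
> 2. *Hold-out.* Play arm 1 for $n_0$ more rounds, and let $\tilde\pi$ be the average of $z_tX_t$ over them.
> 3. *Main phase.* Number the remaining rounds $t=1,\dots,n$ and set $p_0=v_0=0$. In round $t$, put $s=t/n$. Obtain $(\bar p_t,\bar v_t)$ from $(p_{t-1},v_{t-1})$ by Gram–Schmidt, using any orthonormal pair if they are dependent. Play the arm maximizing
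> $$\rho(s)(z_{t,a}'\bar p_t)^2+q(s)(z_{t,a}'\bar v_t)^2+\lambda\sqrt{\rho(s)}\,z_{t,a}'\bar p_t,$$
> and update
> $$p_t=p_{t-1}+\frac{z_t(X_t-z_t'p_{t-1})}{t+\hat\gamma n},\qquad v_t=v_{t-1}+\frac{\phi(s)}n z_tY_t .$$
> 4. *Output.* With sums over the main phase, return $\hat\beta=\sum_t\omega_ty_t/\sum_t\omega_tx_t$, where
> $$\omega_t=z_t'\tilde\pi+\phi(t/n)\,z_t'\Big\{\frac1n\sum_{r\ne t}z_r(X_r-z_r'\tilde\pi)-\hat\gamma\tilde\pi\Big\}.$$

### 4.1 Regret Analysis

Assumptions 1 and 2 are in force unless stated otherwise. Write $\gamma_\epsilon=\gamma/(1-\epsilon)$.

**Theorem 1.** *For $\epsilon$-ProbeIV, uniformly on $\Theta_k$,*
$$\frac{R_T}{T\beta\|\Gamma\|}\longrightarrow\epsilon m_K+(1-\epsilon)R^*(\gamma_\epsilon,\lambda).$$

**Remark 1.** The three terms of the index favor, respectively, a strong first stage, alignment with the residuals, and reward. As $\lambda\to\infty$, the rule becomes greedy.

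## 5 Inference and Confidence Intervals

**Theorem 2** (Asymptotic normality). *For $\epsilon$-ProbeIV, along every sequence of parameters in $\Theta_k$,*
$$\frac{\sqrt T\|\Gamma\|}{\sigma_e}(\hat\beta-\beta)\xrightarrow{d}N\Big(0,\frac1{(1-\epsilon)P^*(\gamma_\epsilon,\lambda)}\Big).$$
*Wald intervals have asymptotically exact coverage, uniformly on $\Theta_k$, when based on*
$$\widehat{\mathrm{se}}^2=\frac{\hat\sigma_e^4\,\hat\gamma}{k\,P^*(\hat\gamma,\lambda)\det\Omega},\qquad \hat\sigma_e^2=(-\hat\beta,1)\,\Omega\,(-\hat\beta,1)'.$$

By continuity, the algorithm's pair $(\mathcal R,\mathcal P)$ tends to $(R^*,P^*)(\gamma,\lambda)$ as $\epsilon\to0$. The next theorem shows that no procedure does better, even one that knows $\gamma$.

**Theorem 3** (The frontier). *Every sequence of procedures satisfies*
$$\mathcal P-\lambda\mathcal R\le P^*(\gamma,\lambda)-\lambda R^*(\gamma,\lambda)\qquad\text{for all }\lambda\ge0. \tag{6}$$
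*The curve $\lambda\mapsto(R^*,P^*)$ extends continuously to $\lambda=\infty$, with*
$$R^*(\gamma,\infty)=m_K\Big(1-\int_0^1\sqrt\rho\Big),\qquad 
P^*(\gamma,\infty)=\frac1{1+\gamma}+(\chi_K-1)\int_0^1\rho .$$
*For every sequence of procedures there is a $\lambda\in[0,\infty]$ with $\mathcal R\ge R^*(\gamma,\lambda)$ and $\mathcal P\le P^*(\gamma,\lambda)$.*

**Corollary 1** (The value of choosing). *The supremum of attainable precisions is $P^*(\gamma,0)$, and it strictly exceeds the LIML precision $1/(1+\gamma)$. The ratio of the two tends to $\nu_K$ as $\gamma\to0$ and to $H_K$ as $\gamma\to\infty$.*

To locate the source of this gain, call a policy *reward-blind* if its choices do not use past values of $y$. Call it *response-blind* if they use neither $x$ nor $y$. In both cases the estimator may use all the data.

**Proposition 1.** *Response-blind policies have $\mathcal P\le1/(1+\gamma)$. Reward-blind policies have*
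$$\mathcal P\le\frac{1+\nu_K}{2\gamma}+\frac1{\gamma^2}.$$
*Moreover $(1+\nu_K)/2<H_K$, so reward-blind policies are strictly suboptimal for large $\gamma$.*

Finally, we let the number of arms grow.

**Theorem 4** (Consistency threshold). *Keep Assumption 1 only. Let $k\to\infty$, $T\ge k$, $2\le K\le e^k$ and $0<\bar\mu^2\le T$. Consider the parameters with $\bar\mu^2/2\le\mu^2\le2\bar\mu^2$, and put*
$$\delta_k^2=\frac{\bar\mu^2+k}{\bar\mu^4\log K}.$$

1. *For large $k$, every procedure has $\sup\mathbb P(|\hat\beta-\beta|>c\min\{1,\delta_k\})\ge1/10$, where $c$ depends only on $\Omega$ and $\mathcal B$.*
2. *If $\delta_k\to0$, some procedure has $\hat\beta-\beta=O_P(\delta_k)$ uniformly.*
3. *If $\log K\le\sqrt k$, then for response-blind policies part 1 holds with $\log K$ deleted from $\delta_k$.*

*In particular, uniformly consistent estimation is possible if and only if $\bar\mu^2/\sqrt{k/\log K}\to\infty$.*

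## 6 Numerical Illustration

The table gives the best precision in each class of policies, relative to LIML under randomization, in the limit $\gamma\to\infty$. The entries evaluate the formulas above and are not simulations.

| Policies | Ratio | $K=2$ | $K=3$ |
|---|---|---|---|
| Response-blind | $1$ | 1 | 1 |
| Regret-optimal end of the frontier | $(1+\chi_K)/2$ | 1 | 1.138 |
| Reward-blind (upper bound) | $(1+\nu_K)/2$ | 1.318 | 1.551 |
| Unrestricted | $H_K$ | 1.5 | 1.833 |

Since $\chi_2=1$, the regret-optimal end of the two-arm frontier has exactly the precision of a randomized experiment, for every $\gamma$. Any further precision costs regret of order $\sqrt{kT}$.

## 7 Conclusion

The classical limits on estimation with many weak instruments no longer bind once the learner chooses its instruments. We found the limits that replace them and the regret needed to reach them. The results assume one endogenous covariate, Gaussian arms and errors, and a known reduced-form covariance. We have not determined the frontier beyond these conditions.

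## Appendix A. Proof of Main Results

Let $\mathcal F_t$ be the observed history, $G_t=\sum_{r\le t}z_rz_r'$ and $M_t=\mathbb E[z_tz_t'\mid\mathcal F_{t-1}]$. Lemmas 3 and 4 are in Appendix B.

### Proof of Lemma 1

For $\rho>0$ the maximizing arm is almost surely unique. Hence $\Psi$ is convex and continuously differentiable in $q$, with derivative $\mathbb Eh_A^2\le K$. With the other variables fixed, $1\{A=1\}$ is nondecreasing in $h_1^2$. Therefore $\mathbb E[h_1^21\{A=1\}]\ge1/K$, and $\mathbb Eh_A^2\ge1$.

Since $q(s)$ is convex in $\phi$, the functional $\mathcal J$ is continuous, coercive and strictly convex on $L^2$. It has a unique minimizer, characterized by a vanishing derivative. The derivative in direction $\psi$ is
$$2\gamma\int_0^1\psi(s)\Big[\phi(s)\Big(\gamma+s+\int_s^1\kappa_2\Big)-1\Big]ds .$$
This gives (4), and $1\le\kappa_2\le K$ gives the bounds on $\phi$.

Solutions of (4) are $K$-Lipschitz. Along a convergent sequence of $(\gamma,\lambda)$, every uniform limit of solutions solves the limiting equation, by dominated convergence. Arzelà–Ascoli and uniqueness give the continuity claims.

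Multiplying (4) out and applying Fubini's theorem gives
$$\int_0^1\big[\gamma(s+\gamma)\phi^2+q\kappa_2\big]=\gamma\int_0^1\phi. \tag{7}$$
Using $\gamma/(s+\gamma)=1-\rho$, we obtain
$$P^*=\int_0^1\Big[\gamma(s+\gamma)\Big(\phi-\frac1{s+\gamma}\Big)^2+\rho\kappa_1+q\kappa_2\Big]>0.$$
Since $\Psi=\rho\kappa_1+q\kappa_2+\lambda\sqrt\rho\,\kappa_0$, the formula for $\min\mathcal J$ follows. ∎

### Proof of Theorems 1 and 2

Fix any sequence of parameters in $\Theta_k$. Note that $\|\theta\|^2\asymp k/T\to0$.

**Step 1: The pilot.** The U-statistic $\hat B$ has mean $\|\theta\|^2ff'$. Its kernel has second moment $O(k)$, and its first-order projections have variance $O(\|\theta\|^2)$. Each entry therefore has variance
$$O(k/n_0^2+\|\theta\|^2/n_0)=O(\|\theta\|^4/k).$$
So $\hat\alpha_0-\alpha\to0$ and $\hat\gamma\to\gamma_\epsilon$ in probability. By conditioning on the pilot and passing to subsequences, we may treat both as deterministic convergent sequences. For the rest of this proof, $\gamma$ denotes $\hat\gamma$ and $s=t/n$. A subscript $t$ on a schedule means evaluation at $s$.

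Put $\pi=\cos(\alpha-\hat\alpha_0)\theta$ and $b=\tan(\alpha-\hat\alpha_0)\to0$. Then
$$X_t=\pi'z_t+\eta_t,\qquad Y_t=bX_t+\zeta_t,\qquad \eta_t=\hat f'\xi_t,\qquad \zeta_t=(\hat f_\perp-b\hat f)'\xi_t .$$
Let $\ell=\|\pi\|$ and $\bar\pi=\pi/\ell=\Gamma/\|\Gamma\|$, so that $k/(n\ell^2)=\gamma+o(1)$. Divide $p_t$ and $v_t$ by $\ell$, which leaves the policy unchanged.

Selection uses only two projections and is even in the second. Hence
$$\mathbb E[z_t\mid\mathcal F_{t-1}]=\kappa_{0,t}\bar p_t,\qquad 
M_t=I+(\kappa_{1,t}-1)\bar p_t\bar p_t'+(\kappa_{2,t}-1)\bar v_t\bar v_t'. \tag{8}$$

**Step 2: Tracking the two directions.** Define
$$U_t=\frac1{n\ell}\sum_{r\le t}z_r\eta_r,\qquad V_t=\frac1{n\ell}\sum_{r\le t}\phi_rz_r\zeta_r,\qquad Q_t=\frac{s\bar\pi+U_t}{s+\gamma}.$$
By Lemma 3(d), their norms have bounded fourth moments. The same lemma gives the following relations, up to $o(1)$ in $L^2$, uniformly in $t\le r$ and in $j$:
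$$U_t'U_r=\gamma s,\qquad V_t'V_r=q_t,\qquad U_t'V_j=\bar\pi'U_t=\bar\pi'V_t=0. \tag{9}$$
In the same sense,
$$\|Q_t\|^2=Q_t'\bar\pi=\rho_t,\qquad Q_t'U_r=\gamma\rho_t,\qquad Q_t'V_j=0. \tag{10}$$

We have $v_t-V_t=\frac b{n\ell}\sum_{r\le t}\phi_rz_rX_r$. Splitting this sum into drift and martingale parts and using Lemma 3(a) gives $\mathbb E\|v_t-V_t\|^2\le Cb^2\to0$.

Next put $D_t=p_t-Q_t$ and $d_t=\bar\pi-p_t$. Summing the recursion for $p_t$ gives
$$(t+\gamma n)D_t=\sum_{r\le t}(M_r-I)d_{r-1}+\sum_{r\le t}(z_rz_r'-M_r)d_{r-1}. \tag{11}$$
The two sums have second moments at most $Cn\sum_r\mathbb E\|d_{r-1}\|^2$ and $Ck\sum_r\mathbb E\|d_{r-1}\|^2$, respectively. Gronwall's inequality gives $\max_t\mathbb E\|d_t\|^2\le C$. The second sum is therefore $o(n)$ in $L^2$.

To bound the first sum, fix $s_0>0$ and let $s\ge s_0$. Work on an event of probability $1-o(1)$ on which the inner products among $\bar\pi,Q_t,v_t$ are within a deterministic $o(1)$ of the values in (9) and (10). Since $\rho_t,q_t\ge cs$, there is a $c_1>0$, independent of $s_0$, for which the following hold when $k$ is large.

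- If $\|D_t\|\le c_1\sqrt s$, the matrix $(p_t,v_t)$ has smallest singular value at least $c_1\sqrt s$. Also $|p_t'd_t|+|v_t'd_t|\le C\|D_t\|+o(1)$. So the projection of $d_t$ on the span of $p_t,v_t$ has norm at most $Cs^{-1/2}\|D_t\|+o(1)$.
- If $\|D_t\|>c_1\sqrt s$, then $\|d_t\|\le C+\|D_t\|\le Cs^{-1/2}\|D_t\|$.

In both cases (8) gives $\|(M_{t+1}-I)d_t\|\le Cs^{-1/2}\|D_t\|+o(1)$. The complementary event contributes $o(1)$ in expectation, by Cauchy–Schwarz. Thus
$$\mathbb E\|D_t\|\le Cs_0+o(1)+\frac Cn\sum_{1\le r<t}(r/n)^{-1/2}\,\mathbb E\|D_r\|,$$
with $C$ independent of $s_0$. The weights have a bounded sum. Applying Gronwall's inequality and then letting $s_0\to0$ gives $\max_t\mathbb E\|D_t\|\to0$.

Consequently, in norm and uniformly for $s$ bounded away from zero,
$$\bar p_t=Q_{t-1}/\sqrt{\rho_t}+o_P(1),\qquad \bar v_t=V_{t-1}/\sqrt{q_t}+o_P(1). \tag{12}$$

**Step 3: Regret.** By (8), (10), (12) and bounded convergence,
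$$\frac1n\sum_t\mathbb E\,\bar\pi'z_t=\int_0^1\sqrt\rho\,\kappa_0+o(1).$$
The preliminary rounds have mean reward zero, and the oracle earns $m_K\beta\|\Gamma\|$ per round. This proves Theorem 1.

**Step 4: The estimator with $\pi$ in place of $\tilde\pi$.** Let $\omega_t^0$ be the resulting instrument, and put $c_{t,r}=(1-\gamma\phi_t)\bar\pi+\phi_tU_r$. Then
$$\omega_t^0=\ell z_t'c_{t,n}-\phi_t\|z_t\|^2\eta_t/n .$$
For $r\in\{t-1,n\}$, relation (10) gives $Q_{t-1}'c_{t,r}=\rho_t+o_P(1)$. Hence (8), (9) and (12) give
$$M_tc_{t,r}\approx c_{t,r}+(\kappa_{1,t}-1)Q_{t-1},\qquad M_tV_r\approx V_r+(\kappa_{2,t}-1)V_{t-1}. \tag{13}$$
Here $\approx$ means that the expected squared error, averaged over $t$, tends to zero. This follows from convergence in probability and the bounded fourth moments.

Collecting each cross term at its later time index yields the exact identity
$$\frac1\ell\sum_t\omega_t^0\zeta_t=\sum_t\big(\zeta_tz_t'c_{t,t-1}+\eta_tz_t'V_{t-1}\big).$$
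The summands are martingale differences with bounded fourth moments. Their conditional variances are
$$(1+b^2)\,c_{t,t-1}'M_tc_{t,t-1}+V_{t-1}'M_tV_{t-1}-2b\,c_{t,t-1}'M_tV_{t-1}.$$
By (13) and (7), the average of these variances is
$$\int_0^1\big[(1-\gamma\phi)^2+\gamma s\phi^2+(\kappa_1-1)\rho+\kappa_2q\big]+o_P(1)=P^*+o_P(1).$$
Convergence of the conditional variance to a constant and the Lyapunov condition imply asymptotic normality (Hall and Heyde, 1980, Corollary 3.1). Thus
$$\frac1{\ell\sqrt n}\sum_t\omega_t^0\zeta_t\xrightarrow{d}N\big(0,P^*(\gamma_\epsilon,\lambda)\big). \tag{14}$$

For the denominator, the same rearrangement shows that $\sum_t\omega_t^0\eta_t=O_P(\ell\sqrt n)=o_P(n\ell^2)$. The martingale $n^{-1}\sum_t\phi_t\|z_t\|^2\eta_tz_t'\pi$ is $O_P(k\ell/\sqrt n)$, which is also $o_P(n\ell^2)$. By Lemma 3(c) and (13),
$$\frac1{n\ell^2}\sum_t\omega_t^0X_t=\frac1n\sum_t\bar\pi'M_tc_{t,n}+o_P(1)=P^*+o_P(1). \tag{15}$$

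**Step 5: The hold-out error is negligible.** We have $\sum_t(\omega_t-\omega_t^0)\zeta_t=n\ell(\tilde\pi-\pi)'\Delta$, where
$$\Delta=\frac1{n\ell}\sum_t(1-\gamma\phi_t)z_t\zeta_t-\frac{G_n}nV_n+\frac1{n^2\ell}\sum_t\phi_t\|z_t\|^2z_t\zeta_t .$$
The last term has second moment $O(k^2/n^2)$. By Lemma 3(c) and (13),
$$\frac{G_n}nV_n=\frac1{n\ell}\sum_t\phi_t\Big[1+\frac1n\sum_{r>t}(\kappa_{2,r}-1)\Big]z_t\zeta_t+o_P(1).$$
The coefficient of $z_t\zeta_t$ inside this sum is $\phi(s)(s+\int_s^1\kappa_2)+o(1)$, uniformly in $t$. By (4), this equals $1-\gamma\phi(s)+o(1)$. Hence $\|\Delta\|=o_P(1)$.

The vector defined in the same way with $X_t$ in place of $\zeta_t$ is $O_P(1)$. This follows from $\|G_n\|=O_P(n)$ and a split of each sum into drift and martingale parts.

Given the pilot, $\tilde\pi$ is independent of the main phase, has mean $\pi$, and has covariance at most $CI/n$. Replacing $\omega_t^0$ by $\omega_t$ therefore changes the numerator by $o_P(\ell\sqrt n)$ and the denominator by $O_P(\ell\sqrt n)$. So (14) and (15) hold for $\omega_t$.

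It follows that $\hat b=\sum\omega_tY_t/\sum\omega_tX_t$ satisfies
$$\ell\sqrt n(\hat b-b)\xrightarrow{d}N\big(0,1/P^*(\gamma_\epsilon,\lambda)\big).$$
With probability tending to one, the angle corresponding to $\hat\beta$ is $\hat\alpha_0+\arctan\hat b$. Since $n\ell^2\sim(1-\epsilon)\mu^2$ and $d\beta/d\alpha=\sigma_e/\sigma_*$, the delta method gives the limit in Theorem 2. The standard error is consistent because $n\ell^2\sim k/\hat\gamma$. ∎

### An information bound for arbitrary policies

Fix $\alpha$, draw $\theta\sim N(0,\tau^2I)$, and let $I(\alpha)$ be the Fisher information of the resulting marginal law of the data. Put
$$S_t=\sum_{r\le t}z_rw_r',\qquad \Xi_t=\sum_{r\le t}z_r\xi_r',\qquad \Sigma_t=(G_t+\tau^{-2}I)^{-1},\qquad \hat\theta_t=\Sigma_tS_tf .$$
The posterior of $\theta$ is $N(\hat\theta_t,\Sigma_t)$. From here on $\zeta_t=f_\perp'w_t$, and an omitted time index means $T$.

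**Lemma 2.** *For every $K$ and every policy,*
$$I(\alpha)=\mathbb E\,\theta'G\theta-\mathbb E\,(Sf_\perp)'\Sigma(Sf_\perp). \tag{16}$$
*For any constants $c_t$, with $v_t=\sum_{r\le t}c_rz_r\zeta_r$,*
$$I(\alpha)\le\sum_t\mathbb E\big[(z_t'\hat\theta_{t-1})^2+(z_t'v_{t-1})^2\big]+\sum_t\mathbb E\,z_t'\big(\Sigma_{t-1}-2c_tI+c_t^2\Sigma_t^{-1}\big)z_t. \tag{17}$$
*If $c_t\equiv\tau^2$, the first sum is at most $\tau^4\sum_t\mathbb E\|\Xi_{t-1}'z_t\|^2$ and the second is at most $\tau^4\sum_t\mathbb E\,z_t'G_tz_t$.*

*Proof.* The policy cancels from likelihood ratios. Relative to the law with $\theta=0$, the marginal density is
$$\det(I+\tau^2G)^{-1/2}\exp\big(\tfrac12f'S'\Sigma Sf\big).$$
Minus the second derivative of its logarithm is $f'S'\Sigma Sf-f_\perp'S'\Sigma Sf_\perp$. The information equality applies because $\|S'\Sigma S\|\le\sum_t\|w_t\|^2$, whose moments are bounded uniformly in $\alpha$. Also
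$$\mathbb E(Sf)'\hat\theta_T=\mathbb E(Sf)'\theta=\mathbb E\,\theta'G\theta .$$
This proves (16).

Next, $\mathbb E(\theta'z_t)^2=\mathbb E[(z_t'\hat\theta_{t-1})^2+z_t'\Sigma_{t-1}z_t]$. Completing the square gives
$$(Sf_\perp)'\Sigma(Sf_\perp)\ge2v_T'Sf_\perp-v_T'\Sigma^{-1}v_T .$$
By martingale orthogonality, $\mathbb E\,v_T'Sf_\perp=\sum_tc_t\mathbb E\|z_t\|^2$. The increments of $v_t'\Sigma_t^{-1}v_t$ have means $\mathbb E[(z_t'v_{t-1})^2+c_t^2z_t'\Sigma_t^{-1}z_t]$. Summing proves (17).

Finally, conditioning $S_tf=G_t\theta+\Xi_tf$ on the data gives $\hat\theta_t=\tau^2\mathbb E[\Xi_tf\mid\mathcal F_t]$. When $c_t\equiv\tau^2$, we also have $v_t=\tau^2\Xi_tf_\perp$. Jensen's inequality bounds the first sum, and $\Sigma_{t-1}\preceq\tau^2I$ bounds the second. ∎

### Proof of Theorem 3

Take $\tau^2=1/(\gamma T)$ and write $\ell^2=k\tau^2$ and $s=t/T$. Let $c_t=\phi(s)/T$ for a continuous function $\phi$. All errors below are uniform in $t$, $\alpha$ and the policy.

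**Step 1: The second sum in (17).** Lemma 3(b) and the resolvent identity give
$$\mathbb E\Big\|\Sigma_t-\frac I{t+\gamma T}\Big\|_F^2\le\frac{\mathbb E\|G_t-tI\|_F^2}{(\gamma T)^4}=o(k/T^2). \tag{18}$$
By Lemma 3(a), $\mathbb E|z_t'Bz_t|\le C\sqrt k\,\mathbb E\|B\|_F$ for predictable symmetric $B$. Also $\mathbb E\|z_t\|^2=k(1+o(1))$ and $\mathbb E\|z_t\|^4=o(kT)$. Hence
$$\mathbb E\,z_t'\Sigma_{t-1}z_t=\frac kT\Big(\frac1{s+\gamma}+o(1)\Big),\qquad \mathbb E\,z_t'\Sigma_t^{-1}z_t=kT(s+\gamma+o(1)).$$
Substituting into (17) gives
$$\frac\gamma kI(\alpha)\le\frac1{T\ell^2}\sum_t\mathbb E\big[(z_t'\hat\theta_{t-1})^2+(z_t'v_{t-1})^2\big]+\int_0^1\gamma(s+\gamma)\Big(\phi-\frac1{s+\gamma}\Big)^2+o(1). \tag{19}$$

**Step 2: The first sum.** The posterior mean satisfies
$$\hat\theta_t-\hat\theta_{t-1}=\frac{\Sigma_{t-1}z_t\,\iota_t}{\sqrt{1+z_t'\Sigma_{t-1}z_t}},$$
where $\iota_t$ is the standardized innovation of $f'w_t$. Given $\mathcal F_{t-1}$ and $z_t$, the pair $(\iota_t,\zeta_t)$ is $N(0,I_2)$. By (18) and $z_t'\Sigma_{t-1}z_t\le\tau^2\|z_t\|^2$,
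$$\mathbb E\Big\|\hat\theta_t-\sum_{r\le t}\frac{z_r\iota_r}{r-1+\gamma T}\Big\|^2=o(k/T)+O(k^3/T^3)=o(\ell^2).$$
Lemma 3(d) now shows that the Gram matrix of $(\hat\theta_{t-1},v_{t-1})/\ell$ equals $\operatorname{diag}(\rho(s),q(s))+o(1)$ in $L^1$.

The chosen arm scores no more than the best arm. The conditional mean of the best score is a continuous function of this Gram matrix, with at most linear growth. Therefore
$$\mathbb E\Big[\frac{(z_t'\hat\theta_{t-1})^2+(z_t'v_{t-1})^2}{\ell^2}+\lambda\frac{z_t'\hat\theta_{t-1}}\ell\Big]\le\Psi(\rho(s),q(s))+o(1).$$
Take $\phi$ to be the minimizer of $\mathcal J$. Since $\mathbb E\,z_t'\hat\theta_{t-1}=\mathbb E\,z_t'\theta$, inequality (19) gives
$$\frac\gamma kI(\alpha)+\frac\lambda{T\ell}\sum_t\mathbb E\,\theta'z_t\le\min\mathcal J+o(1). \tag{20}$$

**Step 3: From the prior to the worst case.** Give $\alpha$ an independent, fixed prior as in Lemma 4, supported on the image of $\mathcal B$. Since $\gamma\mu^2$ is chi-squared with $k$ degrees of freedom, $\Theta_k$ has prior probability $1-o(1)$. Normalized regret always lies in $[0,2m_K]$. So the second term of (20) is at least $\lambda(m_K-\mathcal R)-o(1)$. By Lemma 1,
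$$\limsup_k\frac\gamma k\,\mathbb EI(\alpha)\le N:=P^*-\lambda R^*+\lambda\mathcal R .$$

We show that this bound implies $\mathcal P\le N$. The case $\mathcal P=0$ follows from $I(\alpha)\ge0$. Otherwise fix $L>D>1/\mathcal P$, let $\hat\alpha$ be the angle of $\hat\beta$, and put
$$B_k=\mathbb E\min\{L,(k/\gamma)(\hat\alpha-\alpha)^2\}.$$
On $\Theta_k$ this truncated loss differs from that of Definition 1 by $o(1)$, uniformly, because $\beta\mapsto\alpha$ is smooth and increasing with derivative $\sigma_*/\sigma_e$. Hence $B_k\le D$ eventually. Lemma 4 with $h^2=L\gamma/k$, together with Markov's inequality, gives $(1-D/L)^2\le DN$. Let $L\to\infty$ and then $D\downarrow1/\mathcal P$. This proves (6).

**Step 4: The whole curve.** As $\lambda\to\infty$, $q$ stays bounded, so $A\to\arg\max_ag_a$ for each $s>0$. Thus $(\kappa_0,\kappa_1,\kappa_2)\to(m_K,\chi_K,1)$ and $\phi\to1/(1+\gamma)$. This gives the stated limits. Also $R^*(\gamma,\lambda)\ge R^*(\gamma,\infty)$ because $\kappa_0\le m_K$, and $R^*(\gamma,0)=m_K$ by symmetry.

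Dividing (6) by $\lambda$ and letting $\lambda\to\infty$ gives $\mathcal R\ge R^*(\gamma,\infty)$. The last claim now follows from (6) in three cases.

- If $\mathcal R\ge m_K$, use $\lambda=0$.
- If $R^*(\gamma,\infty)<\mathcal R<m_K$, use continuity to choose $\lambda$ with $R^*(\gamma,\lambda)=\mathcal R$.
- If $\mathcal R=R^*(\gamma,\infty)$, then $\mathcal P\le P^*(\gamma,\lambda)$ for all $\lambda$. Let $\lambda\to\infty$. ∎

### Proof of Corollary 1

The supremum is $P^*(\gamma,0)$ by Theorems 2 and 3. For $\lambda=0$, choosing the largest $g_a^2$ shows that $\Psi\ge\nu_K\rho+q$. With $\rho+q$ in place of $\Psi$, the minimum of (3) is $1/(1+\gamma)$, by the proof of Lemma 1 with $K=1$. Hence
$$P^*(\gamma,0)\ge\frac1{1+\gamma}+(\nu_K-1)\int_0^1\rho>\frac1{1+\gamma}.$$

As $\gamma\to0$, we have $\rho\to1$ and $q\to0$, so $P^*\to\nu_K$.

As $\gamma\to\infty$, both $\gamma\rho(s)$ and $\gamma q(s)$ tend to $s$. In the limit $A$ maximizes $(g_a^2+h_a^2)/2$. These are independent standard exponential variables, whose maximum has mean $H_K$. So $\kappa_1,\kappa_2\to H_K$, and (4) and (5) give
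$$\gamma P^*(\gamma,0)\to\int_0^1\big[s+(1-s)H_K+s(H_K-1)\big]ds=H_K .$$ ∎

### Proof of Proposition 1

By Step 3 of the proof of Theorem 3, it suffices to bound $\gamma I(\alpha)/k$.

For a response-blind policy, the design is independent of $\theta$ and of the noise. So (16) becomes
$$I(\alpha)=\mathbb E\big[\tau^2\operatorname{tr}G-\operatorname{tr}(\Sigma G)\big]. \tag{21}$$
Use $\operatorname{tr}(\Sigma G)=k-\gamma T\operatorname{tr}\Sigma$ and (18). This gives $I(\alpha)=k/\gamma-k/(1+\gamma)+o(k)$, which is the first claim.

For a reward-blind policy, take $\phi\equiv1/\gamma$ in (19), so that $c_t\equiv\tau^2$. The integral there is at most $\gamma^{-2}$. It remains to bound the two coordinates of $\Xi_{t-1}'z_t$ in Lemma 2. The first has second moment at most $\nu_K\,\mathbb E\operatorname{tr}G_{t-1}=\nu_Ktk+o(Tk)$. The first coordinate of $w_t$ is a multiple of $x_t$, so the second coordinates of the $\xi_t$ are independent of the whole design. The second coordinate of $\Xi_{t-1}'z_t$ therefore has second moment $\mathbb E\,z_t'G_{t-1}z_t=tk+o(Tk)$. Summing over $t$ bounds the first term of (19) by $(1+\nu_K)/(2\gamma)+o(1)$.

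Finally, $2H_K=\mathbb E\max_a(g_a^2+h_a^2)>\nu_K+1$, because the arm with the largest $g_a^2$ fails to maximize the sum with positive probability. ∎

### Proof of Theorem 4

In this proof, constants do not depend on $K$. Standard bounds on Gaussian maxima give $m_K^2\asymp\nu_K\asymp\log K$. Since $\log K\le k$, they also give $\mathbb E\max_a\|z_{t,a}\|^4\le Ck^2$. For any vector $x$ determined before round $t$, the conditional mean of $(x'z_t)^2$ is at most $\nu_K\|x\|^2$.

**Part 1.** Take $\tau^2=\bar\mu^2/(kT)$, so that the parameter class has prior probability $1-o(1)$. By (16), $I(\alpha)\le\nu_K\bar\mu^2$. By the last part of Lemma 2,
$$I(\alpha)\le C\tau^4(\nu_KT^2k+Tk^2)\le C\nu_K\bar\mu^4/k .$$
Together these give $I(\alpha)\le C\delta_k^{-2}$.

Apply Lemma 4 with $h^{-2}=I_0+\mathbb EI(\alpha)$. The quantity $B=\mathbb E\min\{1,(\hat\alpha-\alpha)^2/h^2\}$ satisfies $(1-B)^2\le B$, so $B>3/8$. Hence $\mathbb P(|\hat\alpha-\alpha|>h/2)\ge1/8$. Since $\alpha$ is a Lipschitz function of $\beta$, the claim follows.

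**Part 2.** Here $\delta_k\to0$ implies $\mu\to\infty$, and $\|\theta\|^2\le2$. Use three blocks of $\lfloor T/3\rfloor$ rounds. In the first, play arm 1 and let $\hat\theta^{(j)}$ be the average of $z_tw_{t,j}$, for $j=1,2$. In block $j+1$, play the arm maximizing $z_{t,a}'\hat\theta^{(j)}$, and let $\bar w^{(j)}$ be the block average of $w_t$. Return $\bar y/\bar x$ from the block with the larger $\|\bar w^{(j)}\|$.

A maximum of independent standard normals has variance at most one, so
$$\bar w^{(j)}=m_K\frac{\theta'\hat\theta^{(j)}}{\|\hat\theta^{(j)}\|}f+O_P(T^{-1/2}).$$
Moreover $\theta'\hat\theta^{(j)}=\|\theta\|^2(f_j+O_P(1/\mu))$ and $\mathbb E\|\hat\theta^{(j)}\|^2\le C(\mu^2+k)/T$. For some $j$ we have $f_j^2\ge1/2$. Hence the longer average $\bar w$ satisfies $1/\|\bar w\|=O_P(\sqrt T\delta_k)$, while $f_\perp'\bar w=O_P(T^{-1/2})$. The line through $\bar w$ is thus within angle $O_P(\delta_k)$ of $f$, which proves the claim.

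**Part 3.** By (21), $I(\alpha)\le\min\{\tau^2\mathbb E\operatorname{tr}G,\ \tau^4\mathbb E\|G\|_F^2\}$. For symmetric $B$, the variable $z_{t,a}'Bz_{t,a}-\operatorname{tr}B$ has sub-exponential norm at most $C\|B\|_F$. Taking the maximum over arms, with $B=M_t-I$, gives $\|M_t-I\|_F\le C\log K$. Splitting $G$ into drift and martingale parts,
$$\mathbb E\|G\|_F^2\le C(T^2k+T^2\log^2K+Tk^2)\le CT^2k .$$
So $I(\alpha)\le C\min\{\bar\mu^2,\bar\mu^4/k\}$, and we conclude as in part 1.

Finally, since $\log K\le k$, we have $\delta_k\to0$ exactly when $\bar\mu^4\log K/k\to\infty$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 3.** *Let $K$ be fixed, $k\to\infty$ and $n/k\to\infty$. The following hold uniformly over all policies run for $n$ rounds.*

*(a) For every predictable function $F\ge0$, $\mathbb E[F(z_t)\mid\mathcal F_{t-1}]\le K\,\mathbb E[F(z_{t,1})\mid\mathcal F_{t-1}]$. In particular $\|M_t\|\le K$, and for predictable symmetric $B$,*
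$$\mathbb E\big[(z_t'Bz_t-\operatorname{tr}B)^2\mid\mathcal F_{t-1}\big]\le2K\|B\|_F^2 .$$

*(b) $\max_{t\le n}\mathbb E\|G_t-tI\|_F^2=o(kn^2)$.*

*(c) For bounded deterministic scalars $c_t$, $\big\|n^{-1}\sum_tc_t(z_tz_t'-M_t)\big\|\to0$ in probability.*

*(d) Let $\xi_t$ be adapted and $N(0,I_2)$ given $(\mathcal F_{t-1},z_t)$. For bounded deterministic $b_t,\tilde b_t\in\mathbb R^2$, put $W=(nk)^{-1/2}\sum_tz_tb_t'\xi_t$, and define $\tilde W$ likewise. Then, for every deterministic vector $x$,*
$$\mathbb E\Big(W'\tilde W-\frac1n\sum_tb_t'\tilde b_t\Big)^2\le\frac Ck,\qquad \mathbb E(x'W)^2\le\frac{C\|x\|^2}k .$$

*Proof.* (a) Use $F(z_t)\le\sum_aF(z_{t,a})$.

(b) Taking $B=M_t-I$ in (a) gives $\|M_t-I\|_F\le\sqrt{2K}$. The martingale part of $G_t$ has second moment at most $Cnk^2$. So the expectation is at most $C(n^2+nk^2)$.

(c) For a unit vector $x$, the terms $c_t\,x'(z_tz_t'-M_t)x$ are martingale differences. By (a) they are conditionally sub-exponential, with uniform constants. By Bernstein's inequality, their average exceeds $\delta$ in absolute value with probability at most $2e^{-c(\delta)n}$. Take a union bound over a $1/4$-net of the sphere of size at most $9^k$.

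(d) The second bound follows from martingale orthogonality and (a). For the first, let $W_t,\tilde W_t$ be the partial sums. Then
$$W'\tilde W=\frac1n\sum_t\frac{\|z_t\|^2}k(b_t'\xi_t)(\tilde b_t'\xi_t)+\frac1{\sqrt{nk}}\sum_tz_t'\big(W_{t-1}\tilde b_t'\xi_t+\tilde W_{t-1}b_t'\xi_t\big).$$
Since $\mathbb E\|W_t\|^2$ and $\mathbb E\|\tilde W_t\|^2$ are bounded, the second term is a martingale with second moment $O(1/k)$. In the first term, replacing $\|z_t\|^2/k$ by $1$ costs $O(k^{-1/2})$ in $L^2$, by (a). What remains has the stated mean and variance $O(1/n)$. ∎

The last lemma is the van Trees inequality (Gill and Levit, 1995), in a form suited to truncated loss.

**Lemma 4.** *In the marginal model of Lemma 2, let $\alpha$ have a smooth, compactly supported prior density with finite Fisher information $I_0$. For every estimator $\hat\alpha$ and every $h>0$,*
$$\mathbb P(|\hat\alpha-\alpha|<h)^2\le\mathbb E\min\{h^2,(\hat\alpha-\alpha)^2\}\,\big(I_0+\mathbb EI(\alpha)\big).$$

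*Proof.* Let $\psi$ clip its argument to $[-h,h]$. Let $\mathcal S$ be the derivative in $\alpha$ of the log joint density of $\alpha$ and the data. Integration by parts in $\alpha$ gives
$$\mathbb P(|\hat\alpha-\alpha|<h)=\mathbb E[\psi(\hat\alpha-\alpha)\,\mathcal S].$$
Apply Cauchy–Schwarz and $\mathbb E\mathcal S^2=I_0+\mathbb EI(\alpha)$. ∎
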